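# WHAT PARITY DETERMINES IN THE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

For a matrix $M$ with non-zero principal minors, let $N(q)$ be the number of solutions of $x\ge 0$, $Mx+q\ge 0$, $\langle x,Mx+q\rangle=0$. We prove that the parity of $N(q)$, given for all $q$ including the degenerate ones, determines the function $N$ by an explicit formula. For arbitrary $M$, the same is true of the Euler characteristic of the solution set. For a $C^1$ map whose Jacobian has nowhere vanishing principal minors, and whose solutions stay bounded when $q$ does, we prove that an odd number of solutions for every $q$ implies a unique solution for every $q$.

## 1

Write $\mathbf R^n_+$ for the non-negative orthant, $e_1,\dots,e_n$ for the unit vectors and $\langle\cdot,\cdot\rangle$ for the usual inner product. For $f:\mathbf R^n_+\to\mathbf R^n$ and $q\in\mathbf R^n$, let $S_f(q)$ be the solution set of the complementarity problem

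$$x\ge 0,\qquad f(x)+q\ge 0,\qquad \langle x,f(x)+q\rangle=0, \tag{1}$$

and let $N_f(q)$ be its cardinality. When $f(x)=Mx$ we write $S_M$ and $N_M$.

Saigal and Simon [16] proved that $N_f(q)$ is odd if $f+q$ is $C^1$ and satisfies Karamardian's existence condition and two generic non-degeneracy conditions. On such data, parity does not distinguish one solution from many. We ask what it reveals on the data that their theorem excludes. For instance, if $M$ has rows $(1,2)$ and $(2,1)$ and $q=(-1,-2)$, there are exactly two solutions. Must even values occur whenever uniqueness fails? How much of the function $N_f$ can be recovered from the places where they occur?

For the linear problem, Murty [14] showed that $N_M$ is everywhere finite if and only if $M$ is *non-degenerate*, i.e., has no zero principal minor. In that case all non-degenerate $q$ give the same parity; see also Saigal [15]. The function $N_M$ is identically 1 if and only if $M$ is a *P-matrix*, i.e., has positive principal minors [17, 14], and Murty showed that no other constant value is possible. The difficulty in passing from constant number to constant parity is that several degeneracies can occur at the same $q$ and cancel modulo 2. For $M=-I$, the function $N_M$ takes the values $0,1,2,4,\dots,2^n$, yet it is odd only at $q=0$.

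In Section 2 we show that this cancellation loses no information. Two non-degenerate matrices which give the same parity at every $q$ give the same number of solutions at every $q$. With Euler characteristics in place of cardinalities, this holds for all real matrices. We deduce that the number of solutions is finite and of constant parity on $q\neq0$ only for P-matrices and negative diagonal matrices. We also show that, for a non-degenerate matrix which is not a P-matrix, the even values occupy a set of dimension at least $n-1$.

For non-linear $f$, Megiddo and Kojima [12] characterized unique solvability for all $q$. Kojima and Saigal [10] counted solutions, under a condition at infinity, when the principal minors of the Jacobian are all positive or all negative. In Section 3 we allow these minors any signs, provided that they never vanish. Under a boundedness condition, we prove that if $N_f(q)$ is odd for all $q$ near $-f(0)$, then $N_f(q)\le1$ for every $q$. The hypothesis on the minors cannot be omitted.

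Our tools are Hadwiger's construction of the Euler characteristic [8] and the fact that polarity of cones is a valuation [11, 1]. Alternating sums like the one in Lemma 2.4 are familiar from Langlands' combinatorial lemma [7]. The connectedness property used to handle $C^1$ maps resembles the one studied for definable maps by Basu, Gabrielov and Vorobjov [2].

## 2

In this section we recover the number of solutions of the linear problem from its parity. We apply an invertible transform which respects congruences, and find that the transformed function has only the values $0$ and $\pm1$, with a sign that does not depend on $M$.

We first construct the Euler characteristic, in the generality needed in Section 3. The indicator function of a set $X$ is $1_X$. For a statement $\mathcal S$, the symbol $[\mathcal S]$ is 1 if $\mathcal S$ is true and 0 otherwise. Congruences between functions are meant at every point.

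**Definition 2.1.** A *box* is a product of compact intervals, some of which may be single points. A compact set $X\subset\mathbf R^n$ is *box-connected* if its intersection with every box is connected or empty.

Compact convex sets are box-connected.

**Lemma 2.2.** *Let $X_1,\dots,X_k$ be non-empty box-connected sets, and let $c_1,\dots,c_k$ and $m\ge0$ be integers. If $\sum c_j1_{X_j}\equiv0 \pmod m$, then $\sum c_j\equiv0\pmod m$. (For $m=0$, congruence means equality.)*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Since $X_j$ is compact and connected, its projection to the last axis is an interval $[a_j,b_j]$. Its section at height $t$ is box-connected in $\mathbf R^{n-1}$, and is non-empty exactly when $t\in[a_j,b_j]$. By induction, $g(t)=\sum c_j1_{[a_j,b_j]}(t)\equiv0$ for every $t$. Hence
$$\sum_j c_j=\sum_t\Big(g(t)-\lim_{t'\downarrow t}g(t')\Big)\equiv0. \qquad\square$$

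Let $h=\sum c_j1_{X_j}$, where the $X_j$ are non-empty closed convex polyhedra and the $c_j$ are integers, and put $\chi(h)=\sum c_j$. Intersecting with a box that meets every $X_j$, we see from Lemma 2.2 that $\chi(h)$ depends only on $h$ and that $\chi$ respects congruences. If $X$ is a finite union of closed convex polyhedra, then inclusion–exclusion and the nerve theorem show that $\chi(1_X)$ is the ordinary Euler characteristic of $X$. We may therefore define, for every real $n\times n$ matrix $M$,
$$E_M(q)=\chi\big(1_{S_M(q)}\big).$$
Whenever $S_M(q)$ is finite, $E_M(q)=N_M(q)$.

Let $\mathcal P$ be the group of integer combinations of indicator functions of closed convex polyhedral cones in $\mathbf R^n$. It contains 1 and is closed under products. So it contains every integer-valued function of finitely many such indicators. In particular, if $h\in\mathcal P$, then the $\{0,1\}$-valued function $h \bmod 2$ is in $\mathcal P$.

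For $h\in\mathcal P$ define

$$h^*(y)=h(0)-\chi\big(h\,1_{H_y}\big),\qquad H_y=\{p:\langle p,y\rangle=-1\}. \tag{2}$$

For a cone $C$, let $C^*=\{y:\langle p,y\rangle\ge0\text{ for all }p\in C\}$. The next lemma is known [11, 1].

**Lemma 2.3.** *The map $h\mapsto h^*$ is an additive map of $\mathcal P$ to itself, with $(1_C)^*=1_{C^*}$ and $h^{**}=h$. If $g\equiv h\pmod m$, then $g^*\equiv h^*\pmod m$.*

*Proof.* Additivity and the last assertion follow from (2) and the properties of $\chi$. A cone $C$ misses $H_y$ exactly when $y\in C^*$, so $(1_C)^*=1_{C^*}$. Finally, $C^{**}=C$. $\square$

For $A\subset\{1,\dots,n\}$, let $A^c$ be its complement, let $\mathbf R^A$ be the span of the $e_i$ with $i\in A$, and let $\mathbf R^A_+=\mathbf R^A\cap\mathbf R^n_+$. We write $x_A$ for the projection of $x$ to $\mathbf R^A$, and $M_A$ for the principal submatrix indexed by $A$, with $\det M_\emptyset=1$. For disjoint $A$ and $B$ put
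$$C(A,B)=\{w-Mx: x\in\mathbf R^A_+,\ w\in\mathbf R^B_+\},\qquad \sigma(A,B)=(-1)^{n-|A|-|B|}.$$
Finally, let
$$R(M)=\{y:\ \text{for each } i,\ \ y_i<0\iff (M^Ty)_i>0\},\qquad s(y)=(-1)^{|\{i\,:\,y_i<0\}|}.$$
The set $R(M)$ is a half-open version of the set of vectors whose sign $M^T$ reverses, which was used in [4, 6] to characterize P-matrices.

**Lemma 2.4.** *For every real $n\times n$ matrix $M$, we have $E_M\in\mathcal P$ and $E_M^*=s\,1_{R(M)}$.*

*Proof.* For real $u,v$,
$$[u\ge0,\ v\ge0,\ uv=0]=[u\ge0,\ v=0]+[u=0,\ v\ge0]-[u=v=0].$$
Multiply these identities for $(u,v)=(x_i,(Mx+q)_i)$, $i=1,\dots,n$. This gives
$$1_{S_M(q)}(x)=\sum_{A\cap B=\emptyset}\sigma(A,B)\,[x\in\mathbf R^A_+,\ Mx+q\in\mathbf R^B_+].$$
Each bracket on the right defines a convex polyhedron, which is non-empty exactly when $q\in C(A,B)$. Applying $\chi$, we get

$$E_M=\sum_{A\cap B=\emptyset}\sigma(A,B)\,1_{C(A,B)}. \tag{3}$$

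Now $y\in C(A,B)^*$ means that $(M^Ty)_i\le0$ for $i\in A$ and $y_i\ge0$ for $i\in B$. So the transform of (3) factors:
$$E_M^*(y)=\prod_{i=1}^n\Big([(M^Ty)_i\le0]+[y_i\ge0]-1\Big).$$
The $i$th factor is $1$ if $y_i\ge0\ge(M^Ty)_i$, is $-1$ if $y_i<0<(M^Ty)_i$, and is $0$ otherwise. $\square$

**Theorem 2.5.** *Let $M$ and $M'$ be real $n\times n$ matrices, and let $m\ge2$ be an integer. The following are equivalent:*

*(i) $E_M(q)\equiv E_{M'}(q)\pmod m$ for every $q$;*

*(ii) $R(M)=R(M')$;*

*(iii) $E_M(q)=E_{M'}(q)$ for every $q$.*

*Moreover, $E_M$ is obtained from its parity $\pi=E_M\bmod 2$ by the formula*

$$E_M=\big(s\cdot(\pi^*\bmod 2)\big)^*. \tag{4}$$

*For non-degenerate matrices, these statements hold with the number of solutions in place of the Euler characteristic.*

*Proof.* Assume (i). By Lemmas 2.3 and 2.4, $s1_{R(M)}\equiv s1_{R(M')}\pmod m$. Since $\pm1\not\equiv0$, (ii) follows. If (ii) holds, then $E_M^*=E_{M'}^*$, and a second application of the transform gives (iii). Clearly (iii) implies (i).

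Since $\pi\equiv E_M\pmod 2$, we have $\pi^*\bmod2=1_{R(M)}$. So the right side of (4) is $E_M^{**}=E_M$. The last assertion holds because a non-degenerate matrix has finite solution sets. $\square$

**Corollary 2.6.** *Suppose that $N_M(q)$ is finite for every $q\ne0$.*

*(i) $N_M(q)$ is odd for every $q\neq0$ if and only if $M$ is a P-matrix.*

*(ii) $N_M(q)$ is even for every $q\ne0$ if and only if $M$ is diagonal with negative diagonal entries.*

*Proof.* Since $S_M(0)$ is star-shaped about 0, we always have $E_M(0)=1$.

(i) Suppose that $N_M(q)$ is odd for $q\ne0$. Theorem 2.5 with $M'=I$ gives $N_M(q)=1$ for $q\ne0$. Suppose that $S_M(0)$ contains some $x\neq0$, with support $A$. Every $q\in C(A,A^c)$ then has a ray of solutions in the direction $x$. So $C(A,A^c)=\{0\}$, which forces $M=0$. But then $N_M(-e_1)=0$, a contradiction. Hence $N_M=1$ everywhere, which is equivalent to $M$ being a P-matrix [17, 14].

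(ii) The condition says that $E_M\equiv1_{\{0\}}\pmod2$. By Lemmas 2.3 and 2.4, this is equivalent to $R(M)=\mathbf R^n$. That in turn says that $\{y:y_i<0\}=\{y:\langle y,Me_i\rangle>0\}$ for every $i$, i.e., that $Me_i$ is a negative multiple of $e_i$. $\square$

We next show that the even values cannot be confined to a set of codimension two. Let $M$ be non-degenerate. Call $e_j$ and $-Me_j$ the two *columns of index $j$*. Columns with distinct indices are linearly independent.

A *$J$-cone* is a cone $C(A,B)$ with $A\cup B=J$. It is simplicial of dimension $|J|$, and its span contains no column with index outside $J$. Columns and cones are always counted with their labels, even if they coincide. Taking for $A$ and $B$ the supports of $x$ and $Mx+q$, we see that $N_M(q)$ is the number of cones $C(A,B)$ having $q$ in their relative interior.

Say that $J$ *cancels* if almost every point of each $J$-cone lies in an even number of $J$-cones. "Almost every" refers to Lebesgue measure on the span, and to counting measure in dimension zero. Thus the empty set does not cancel.

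**Lemma 2.7.** *Let $M$ be non-degenerate and let $V$ be the span of a $J$-cone. Suppose that almost every point of $V$ lies in an even number of the $J$-cones contained in $V$. Let $J'\subset J$ be the set of indices both of whose columns lie in $V$. Then $J'$ cancels.*

*Proof.* Each index in $J\setminus J'$ has exactly one column in $V$. Let $D$ be the cone generated by these columns, and $W$ its span. The $J$-cones contained in $V$ are the cones $C+D$, where $C$ is a $J'$-cone, and $V=\operatorname{span}C\oplus W$ for each such $C$. So a coset of $W$ in $V$ either misses $C+D$, or meets $C$ in a single point $p_C$ and meets $C+D$ in $p_C+D$.

By Fubini's theorem, in almost every coset the sets $p_C+D$ cover almost every point an even number of times. Fix such a coset. Suppose that some points occur an odd number of times among the $p_C$. Choose one of them, $p$, which is minimal for the order defined by $D$. All points of $p+D$ near $p$ are then covered an odd number of times, a contradiction. So every point of the coset lies in an even number of $J'$-cones. Since $\operatorname{span}C\to V/W$ is an isomorphism for each $C$, the lemma follows. $\square$

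By (3), the set on which $N_M$ is even is a finite union of relatively open polyhedral cones, so it has a dimension.

**Theorem 2.8.** *If $M$ is non-degenerate and is not a P-matrix, then the set of $q$ for which $N_M(q)$ is even has dimension at least $n-1$.*

*Proof.* Suppose not. Then $N_M$ is odd almost everywhere in $\mathbf R^n$, and almost everywhere in each hyperplane.

(i) *Some set of indices cancels.* Choose a minimal $A$ with $\det M_A<0$, and choose $i\in A$. Let $J=\{i\}^c$, and let $V$ be the hyperplane spanned by $C(A\setminus\{i\},A^c)$. For any $A'$, the generators of $C(A',A'^c)$, in the order of their indices, have determinant $(-1)^{|A'|}\det M_{A'}$. This has the same sign for $A'=A$ and $A'=A\setminus\{i\}$. So both columns of index $i$ lie strictly on the same side of $V$, which we call the positive side.

Let $q\in V$ be a point where $N_M$ is odd, and which lies in no proper subspace spanned by a cone $C(A',B')$ other than $V$ itself. Almost every point of $V$ qualifies. Any of our cones which contains $q$ and has dimension less than $n$ spans $V$ and has $q$ in its relative interior. It is a $J$-cone, because $V$ contains no column of index $i$. Hence $N_M(q)=\mu+\nu$, where $\mu$ counts the $J$-cones in $V$ containing $q$, and $\nu$ counts the $n$-dimensional cones with $q$ in their interior.

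An $n$-dimensional cone with $q$ on its boundary has a $J$-cone in $V$ as a facet, so it lies on the positive side. Therefore $N_M=\nu$ at all points near $q$ strictly on the other side. Thus $\nu$ is odd and $\mu$ is even, and Lemma 2.7 supplies a set that cancels.

(ii) *A minimal such set gives a contradiction.* Now let $J$ be a minimal set that cancels, and let $V$ be the span of any $J$-cone. A $J$-cone not contained in $V$ meets $V$ in a null set, so Lemma 2.7 applies. By minimality, $J'=J$. Hence $V=\mathbf R^J$ and $M\mathbf R^J\subset\mathbf R^J$.

The rows of $M$ outside $J$ therefore do not involve $x_J$. Consequently
$$N_M(q)=\sum_{x'}N_{M_J}\big(q_J+(Mx')_J\big),$$
where $x'\in\mathbf R^{J^c}$ runs over the finitely many solutions of the problem given by $M_{J^c}$ and $q_{J^c}$. Since $J$ cancels, $N_{M_J}$ is even almost everywhere. By Fubini's theorem so is $N_M$, a contradiction. $\square$

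The bound $n-1$ is attained by every non-degenerate matrix with positive entries which is not a P-matrix, since such a matrix has an odd number of solutions for every non-degenerate $q$ [14, 16].

**Remark 2.9.** Lemma 2.4 can be read as a duality theorem valid for every matrix:
$$E_M(q)=1-\chi\big(s\,1_{R(M)\cap H_q}\big).$$
Suppose that $M$ is row sufficient, i.e., the products $y_i(M^Ty)_i$ can all be non-positive only if they all vanish. Then $R(M)=\{y\ge0:M^Ty\le0\}$, and the formula yields the known alternative [3, 5]: either (1) is solvable, or some $y\in R(M)$ has $\langle q,y\rangle=-1$.

Although parity determines the number of solutions, it does not determine the signs of the principal minors. The non-degenerate matrices
$$\begin{pmatrix}1&0\\-1&-1\end{pmatrix},\qquad\begin{pmatrix}1&1\\-2&-1\end{pmatrix}$$
have determinants $-1$ and $1$. For both, $R=\{0\le y_1\le y_2\}\cup\{y_2<y_1<0\}$, so they have the same number of solutions at every $q$.

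## 3

In this section we extend the implication from odd parity to uniqueness to non-linear maps. Let $f:\mathbf R^n_+\to\mathbf R^n$ be $C^1$, put $q^0=-f(0)$, and consider two conditions.

(N) No principal minor of $Df(x)$ vanishes at any $x\in\mathbf R^n_+$.

(B) The union of the sets $S_f(q)$, for $q$ in some neighborhood of $q^0$, is bounded.

We shall linearize at $q^0$. There are two obstacles. First, the curved analogues of the cones $C(A,B)$ may meet in sets with infinitely many components, which have no Euler characteristic. Lemma 2.2 avoids this, since it assumes nothing about intersections of the $X_j$. Second, distant solutions might cancel the contribution of the solution $x=0$.

**Lemma 3.1.** *Let $d\le n$, and let $L$ be an $n\times d$ matrix all of whose minors are non-zero. There is an $\eta>0$ with the following property. If $G:\mathbf R^d\to\mathbf R^n$ and $G-L$ has Lipschitz constant at most $\eta$, then $G$ is injective and $G(K)$ is box-connected for every box $K\subset\mathbf R^d$.*

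*Proof.* Call a closed set $\Gamma\subset\mathbf R^k$, $k\ge d$, *$d$-flat* if its projection to any $d$ of the coordinates is a homeomorphism onto $\mathbf R^d$. Any $d$ coordinates of $u\mapsto(u,Lu)$ form an invertible linear map. By the contraction principle, the graph of $G$ is therefore $d$-flat when $\eta$ is small. In particular, $G$ is injective.

We claim that the intersection of a $d$-flat set $\Gamma$ with finitely many half-spaces $\{v_i\le c\}$ or $\{v_i\ge c\}$ is connected or empty. We use induction on $d$ and, for fixed $d$, on the number of half-spaces. The claim is clear if either number is zero.

Let the last half-space be $\{v_i\le c\}$, say, and let $Y$ be the intersection of $\Gamma$ with the others. Then $Y$ is connected or empty. So is $Y_0=Y\cap\{v_i=c\}$, because $\Gamma\cap\{v_i=c\}$ is $(d-1)$-flat in the remaining coordinates. Suppose that $Y\cap\{v_i\le c\}$ is the union of two disjoint non-empty closed sets $Y_1$ and $Y_2$. We may assume that $Y_0\subset Y_1$. Then $Y_2$ and $Y_1\cup(Y\cap\{v_i\ge c\})$ disconnect $Y$. This proves the claim.

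For a box $T\subset\mathbf R^n$, the set $G(K)\cap T$ is a projection of the intersection of the graph of $G$ with $K\times T$. So it is connected or empty. $\square$

As in [12], we rewrite (1) as an equation. Let $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, coordinatewise, and put
$$\Phi(z)=z^--f(z^+).$$
Then $z\mapsto z^+$ is a bijection from $\Phi^{-1}(q)$ to $S_f(q)$.

By a *face* we mean a set $F=\mathbf R^A_+-\mathbf R^B_+$ with $A\cap B=\emptyset$, and we write $\sigma(F)=\sigma(A,B)$. Multiplying the identities $[z_i\ge0]+[z_i\le0]-[z_i=0]=1$ gives

$$\sum_F\sigma(F)1_F=1. \tag{5}$$

The restriction of $\Phi$ to $F$ is $C^1$. Its derivative at $z\in F$ is
$$L_{z,F}:\mathbf R^{A\cup B}\to\mathbf R^n,\qquad L_{z,F}\,u=-u_B-Df(z^+)u_A,$$
which is injective under (N). Every point near $z$ lies in a face containing $z$. So for each $z$ there is a $c>0$ such that

$$\|\Phi(z')-\Phi(z)\|\ge c\|z'-z\|\quad\text{for all } z' \text{ near } z. \tag{6}$$

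Hence $S_f(q)$ is finite whenever it is bounded. Under (N) and (B), the set $Z=\Phi^{-1}(q^0)$ is finite, and it contains 0.

For $z\in Z$ and a face $F\ni z$, let $F_z$ be the tangent cone of $F$ at $z$. Put
$$C_{z,F}=L_{z,F}(F_z),\qquad h_z=\sum_{F\ni z}\sigma(F)1_{C_{z,F}}\in\mathcal P.$$
By (3), $h_0=E_{Df(0)}$.

**Lemma 3.2.** *Assume (N) and (B), and let $m\ge2$. If $N_f(q)\equiv1\pmod m$ for all $q$ near $q^0$, then $\sum_{z\in Z}h_z\equiv1\pmod m$ on $\mathbf R^n$.*

*Proof.* Since $L_{z,F}$ is injective, each minor of $PL_{z,F}$ is a non-zero polynomial in the entries of the $n\times n$ matrix $P$. We may therefore choose linear coordinates in the target in which all minors of the finitely many $L_{z,F}$ are non-zero. In this proof, boxes in the target refer to these coordinates.

Fix $p\in\mathbf R^n$. Choose a box $T$ which has $p$ in its interior and misses every $C_{z,F}$ not containing $p$. By (B) and continuity, $\Phi^{-1}(q^0+\varepsilon T)$ lies in any given neighborhood of $Z$ when $\varepsilon>0$ is small. By (6), there is then a cube $Q=[-\rho,\rho]^n$ such that, for all small $\varepsilon$,
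$$\Phi^{-1}(q^0+\varepsilon T)\subset\bigcup_{z\in Z}(z+\varepsilon Q).$$
Let $K_{z,F}=F_z\cap Q$, which is a box in the span of $F$. Enlarging $\rho$, we may assume that $p\in L_{z,F}(K_{z,F})$ whenever $p\in C_{z,F}$. For small $\varepsilon$ the cubes $z+\varepsilon Q$ are disjoint, and a face $F$ meets $z+\varepsilon Q$ in $z+\varepsilon K_{z,F}$ if $z\in F$ and misses it otherwise.

On $K_{z,F}$ define
$$G_{z,F}(u)=\varepsilon^{-1}\big(\Phi(z+\varepsilon u)-q^0\big).$$
As $\varepsilon\to0$, both the supremum norm and the Lipschitz constant of $G_{z,F}-L_{z,F}$ tend to 0. Composing this difference with the nearest-point retraction onto $K_{z,F}$ extends it to the span of $F$ with the same Lipschitz constant. By Lemma 3.1, for small $\varepsilon$ each $G_{z,F}$ is injective and each set
$$X_{z,F}=G_{z,F}(K_{z,F})\cap T$$
is box-connected. By uniform convergence and the choice of $T$ and $\rho$, for small $\varepsilon$ the set $X_{z,F}$ is non-empty exactly when $p\in C_{z,F}$.

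For $t\in T$, sum (5) over the points of $\Phi^{-1}(q^0+\varepsilon t)$. Since the $G_{z,F}$ are injective, we obtain
$$N_f(q^0+\varepsilon t)=\sum_{z\in Z}\sum_{F\ni z}\sigma(F)1_{X_{z,F}}(t).$$
For small $\varepsilon$ the right side, as a function on $\mathbf R^n$, is thus congruent to $1_T$. By Lemma 2.2, the sum of $\sigma(F)$ over the non-empty $X_{z,F}$ is congruent to 1. That sum is $\sum_zh_z(p)$. $\square$

The next lemma will let us separate $h_0$ from the other $h_z$.

**Lemma 3.3.** *For every non-degenerate matrix $M$ there is a set $J\subset\{1,\dots,n\}$ such that*

*(i) $R(M)$ contains a non-empty relatively open subset of $\mathbf R^J$;*

*(ii) $\det M_A>0$ for every $A\subset J^c$.*

*Proof.* Call $y$ *strictly reversed* if $y_i(M^Ty)_i<0$ whenever $y_i\ne0$. The zero vector qualifies. Choose a strictly reversed $y$ whose support $J$ is as large as possible.

Every $y'\in\mathbf R^J$ near $y$ is strictly reversed with support $J$. For such $y'$ we have $(M^Ty')_j=0$ for all $j\notin J$. Otherwise $y'+te_j$, with $t$ small and of sign opposite to $(M^Ty')_j$, would be strictly reversed with larger support. So $y'\in R(M)$, which proves (i).

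Suppose that $\det M_A<0$ for some $A\subset J^c$. Then $(M_A)^T$ has an eigenvector $u\in\mathbf R^A$ with a negative eigenvalue. Since $(M^Ty)_A=0$, the vector $y+tu$ is strictly reversed for small $t\neq0$. Its support is larger than $J$, a contradiction. This proves (ii). $\square$

We also need the following theorem of Gale and Nikaido [6], in the form given by Moré and Rheinboldt [13].

(U) If $g:\mathbf R^k_+\to\mathbf R^k$ is $C^1$ and $Dg(x)$ is a P-matrix for every $x$, then for any $x\ne x'$ there is an $i$ with $(x_i-x_i')(g_i(x)-g_i(x'))>0$. Consequently $N_g(q)\le1$ for every $q$.

**Theorem 3.4.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be $C^1$ and satisfy (N) and (B), and let $m\ge2$. Suppose that $N_f(q)\equiv1\pmod m$ for all $q$ in a neighborhood of $-f(0)$. Then $Df(x)$ is a P-matrix for every $x\geq 0$, and (1) has at most one solution for every $q\in\mathbf R^n$. In particular, under (N) and (B), if (1) has an odd number of solutions for every $q$, then it has exactly one for every $q$.*

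*Proof.* Let $M=Df(0)$, and let $J$ be given by Lemma 3.3. By (N), each principal minor of $Df$ has constant sign on $\mathbf R^n_+$. If $J=\emptyset$, all these signs are positive, and (U) finishes the proof. Suppose then that $J\neq\emptyset$.

We first show that every non-zero $z\in Z$ has $z_i>0$ for some $i\in J$. Otherwise $z^+\in\mathbf R^{J^c}_+$. Then both $z^+$ and $0$ solve the problem given by $q^0_{J^c}$ and the map $x\mapsto f(x)_{J^c}$ on $\mathbf R^{J^c}_+$. The Jacobians of this map are P-matrices, by Lemma 3.3(ii) and the constancy of signs. So $z^+=0$ by (U), and $z^-=q^0+f(0)=0$, a contradiction.

Let $z\in Z$ be non-zero, and choose $i\in J$ with $z_i>0$. Each tangent cone $F_z$ contains $\pm e_i$, so each $C_{z,F}$ contains the line spanned by $Df(z^+)e_i$. Hence $h_z^*$ vanishes outside the hyperplane
$$V_z=\{y:\langle y,Df(z^+)e_i\rangle=0\}.$$
By (N), $e_i\notin V_z$. So $V_z$ does not contain $\mathbf R^J$.

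By Lemma 3.3(i), we can now choose a non-zero $y\in R(M)$ which lies in none of the finitely many $V_z$. Lemma 2.4 gives
$$\Big(\sum_{z\in Z}h_z\Big)^*(y)=E_M^*(y)=\pm1.$$
On the other hand, Lemmas 3.2 and 2.3 show that the left side is congruent modulo $m$ to $(1_{\mathbf R^n})^*(y)=1_{\{0\}}(y)=0$. This is a contradiction. $\square$

The theorem applies to the strongly co-positive maps considered in [16], those for which $\langle f(x)-f(0),x\rangle\ge\alpha\|x\|^2$ on $\mathbf R^n_+$ for some $\alpha>0$. For such a map, (1) is solvable for every $q$ [9]. Every solution satisfies $\alpha\|x\|\le\|f(0)+q\|$, so (B) holds.

**Corollary 3.5.** *Let $f$ be $C^1$ and strongly co-positive, and suppose that it satisfies (N). Then either (1) has exactly one solution for every $q$, or there are vectors $q$ arbitrarily close to $-f(0)$ for which the number of solutions is positive and even.*

Condition (N) cannot be dropped, even for polynomials. Let $n=1$ and $f(x)=T_5(x-2)$, where $T_5(t)=16t^5-20t^3+5t$ is the Chebyshev polynomial. This map is strongly co-positive. Its two local maxima have the value $1$ and its two local minima the value $-1$. So $N_f(q)$ is $5$ for $|q|<1$, is $3$ for $|q|=1$, and is $1$ otherwise. Thus $f$ gives the same parity as the identity map at every $q$, and Theorem 2.5 does not extend to arbitrary non-linear maps. We have not decided whether parity determines the whole function $N_f$ among strongly co-positive $C^1$ maps satisfying (N); Corollary 3.5 settles the case in which the parity is odd everywhere.
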